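# Beyond the wavelet oracle for a dynamical system with linearised noise impact: the critical points set the optimal error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garcin and Guégan estimate the evolution function $z$ of a noisy dynamical system by filtering wavelet coefficients. They optimise their filters in a linearised model, where the noise variance is $\sigma^2(1+z'^2)$. We find the optimal error in that model, for Gaussian noise of fixed level, $N$ well-spread grid points and a known integer Sobolev smoothness $s\ge3$. Around every $z$, the local minimax mean squared error has the order of
$$\inf_{0<h\le1}\Big\{h^{2s}+\frac1N\int_0^1\frac{dx}{|z'(x)|+h}\Big\}.$$
A single estimate attains it without knowing $\sigma$. If $z$ has critical points, all interior and non-degenerate, as the logistic map does, the order is $(\log N)/N$ and we obtain the exact constant. Any shrinkage in a fixed orthonormal basis, even by an oracle, has a local worst-case error at least of order $N^{-2s/(2s+1)}$. The gain belongs to the linearised model: before linearisation, the minimax error on a Sobolev ball is at least a negative power of $\log N$.

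**Keywords:** wavelets, dynamical systems, non-linear noise impact, minimax lower bound, critical points, Hardy's inequality.

## 1 Introduction

Garcin and Guégan [6] adapted the wavelet shrinkage of Donoho and Johnstone [4] to a dynamical system $x_{t+1}=z(x_t)$ whose states are measured with error. The present paper asks how much better than their filters an arbitrary estimate of $z$ can be.

The measurement error enters both the argument and the value of $z$. On a grid $u_1<\dots<u_N$, the observations are modelled in [6] by
$$Y_n=z(u_n-\varepsilon_n^\star)+\varepsilon_n,\tag{1}$$
with independent centred errors of variance $\sigma^2$. Like [6], we treat these errors as independent of the grid, so we do not study the dependence along an actual orbit. The optimality statements of [6] concern the linearised model
$$Y_n=z(u_n)-z'(u_n)\varepsilon_n^\star+\varepsilon_n.\tag{2}$$
The same expansion underlies the Gaussian-process method of McHutchon and Rasmussen [12] for noisy inputs.

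In (2), the variance of $Y_n$ is $\sigma^2(1+z'(u_n)^2)$. The filters of [6] use it to calibrate the shrinkage, and their benchmark is an oracle. But this variance is also a measurement of $z'$, and integrating a noisy derivative reduces its noise. To first order, the measurement is blind only where $z'$ vanishes. The optimal error therefore depends on the critical points of $z$.

Several lines of work are close to this observation.

▷ When the variance is unrelated to the mean, the minimax squared error for smoothness $s$ has the classical order $N^{-2s/(2s+1)}$ [14]. Heteroscedasticity then affects only the constant; see Efromovich [5].

▷ In parametric regression, Jobson and Fuller [10] use squared residuals to improve the estimate of parameters shared by the mean and the variance. We borrow this idea.

▷ Hall and Yatchew [9] show that a function of one variable can be estimated at the parametric rate when separate noisy data on its derivative are available. This is the closest result we know. Here there is no second data set, and the information on the derivative degenerates at unknown points.

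▷ Ray and Schmidt-Hieber [13] obtain function-dependent rates, optimal up to logarithms, for white noise models with a non-linear link. We follow them in asking for a lower bound around every function.

Our objective is to determine the optimal error in (2), for Gaussian noise of fixed level, integer smoothness $s\ge3$ and a grid with a positive limiting density $\mu$. Its local order is
$$R_N(z)=\inf_{0<h\le1}\Big\{h^{2s}+\frac{W_z(h)}N\Big\},\qquad W_z(h)=\int_0^1\frac{dx}{|z'(x)|+h}.\tag{3}$$
On a ball of functions which have critical points, all interior and non-degenerate, the minimax error is equivalent to the largest value of $\Lambda(z)(\log N)/(2sN)$, where
$$\Lambda(z)=\sum_{\xi:\,z'(\xi)=0}\frac{\sigma}{\mu(\xi)\,|z''(\xi)|\sqrt{2+\sigma^2z''(\xi)^2}}.\tag{4}$$
On such a ball, shrinkage misses the optimum by a factor at least of order $N^{1/(2s+1)}/\log N$. We also prove that this improvement cannot be carried over to (1).

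Section 2 recalls the filters, Section 3 states the results and Section 4 applies them to some interval maps. The proofs are in the appendices.

## 2 Wavelet shrinkage in the linearised model

Let $V_n$ be the length of the Voronoi cell of $u_n$ in $[0,1]$, and let $\langle g,k\rangle_V=\sum_nV_ng(u_n)k(u_n)$. The theory of [6] treats the empirical wavelet transform as orthonormal. Accordingly, let $\psi_1,\dots,\psi_N$ be any basis of functions on the grid which is orthonormal for this product.

The coefficient $\langle Y,\psi_l\rangle_V$ has mean $\hat z_l=\langle z,\psi_l\rangle_V$ and variance $\sigma_l^2=\sigma^2(\mathcal V_l+\Gamma_l)$, where
$$\mathcal V_l=\sum_nV_n^2\psi_l(u_n)^2,\qquad \Gamma_l=\sum_nV_n^2\psi_l(u_n)^2z'(u_n)^2.$$
We call *shrinkage* any rule of the form
$$\bar z=\sum_{l=1}^Nf_l\,\langle Y,\psi_l\rangle_V\,\psi_l,\qquad 0\le f_l\le1,\tag{5}$$
where the factors $f_l$ may depend on all the data and on $z$ itself. This covers the filters analysed in [6]:

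▷ The **Bayes** and **minimax** filters use deterministic factors.

▷ The two **oracles** use $f_l=\hat z_l^2/(\hat z_l^2+\sigma_l^2)$ and $f_l=\mathbf 1_{\{|\hat z_l|\ge\sigma_l\}}$.

▷ The hard, soft and smooth **threshold filters** use factors computed from the data. For Gaussian noise, hard and soft thresholding at $\sigma_l\sqrt{2\log N}$ mimic the oracles up to a logarithmic factor.

By Parseval's identity, the error studied in [6] is $\mathbb E\|\bar z-z\|_V^2$.

## 3 Main results

We write $\|\cdot\|$ for the norm of $L^2[0,1]$, and we equip the Sobolev space $H^s=H^s[0,1]$ with the norm given by $\|g\|_s^2=\|g\|^2+\|g^{(s)}\|^2$. Our assumptions are the following.

**(A1)** *$s\ge3$ is an integer and $\|z\|_s\le L$.*

**(A2)** *The observations follow (2). The $2N$ errors are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ does not depend on $N$.*

**(A3)** *The grid $0\le u_1<\dots<u_N\le1$ is deterministic. For a constant $D$ and a continuous probability density $\mu>0$ on $[0,1]$,*
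$$\sup_x\Big|\frac{\#\{n:u_n\le x\}}N-\int_0^x\mu\Big|\le DN^{-2/5}.$$

Assumption (A3) holds for a regular grid, and almost surely for independent draws from $\mu$.

The error $r(\bar z,z)$ stands for either $\mathbb E\|\bar z-z\|^2$ or $\mathbb E\|\bar z-z\|_V^2$. Statements about $r$ hold for both. The positive constants $c,C$ may depend on $s,L,\sigma,\mu,D$ and on the radius $\rho$ below. All bounds are for $N$ large enough in terms of the same quantities. An infimum over $\bar z$ runs over all estimates, which may know these quantities and the centre of the neighbourhood.

### 3.1 An estimate which uses the residuals

Let $q=\lceil\log N\rceil$. Let $S_0$ and $S_1$ be the sets of indices congruent to $0$ and $1$ modulo $q$, and let $S$ be the set of the $M\sim N$ other indices. Put $h_N=N^{-1/(2s)}$.

▷ **Pilot.** Cut $[0,1]$ into $J=\lceil N^{2/13}\rceil$ equal intervals. On each, fit a polynomial of degree at most two to the data of $S_0$ by least squares. Call the result $p$, and its piecewise derivative $p'$. Let $\tilde\sigma^2$ be the average over $S_1$ of $(Y_n-p(u_n))^2/(1+p'(u_n)^2)$.

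▷ **Bandwidth.** Let $\tilde h$ minimise the strictly convex function $h^{2s}+W_p(h)/N$ on $[h_N,1]$.

▷ **Two responses for each observation.** For $n\in S$, put
$$a_n=\frac1{\tilde\sigma\sqrt{1+p'(u_n)^2}},\qquad b_n=\frac{\sqrt2\,p'(u_n)}{1+p'(u_n)^2},$$
$$A_n=a_nY_n,\qquad B_n=b_np'(u_n)+\frac{a_n^2(Y_n-p(u_n))^2-1}{\sqrt2}.$$

▷ **Fit.** Minimise over $(g,\theta)\in H^s\times\mathbb R$ the criterion
$$\frac1M\sum_{n\in S}\Big[(A_n-a_ng(u_n))^2+(B_n-b_ng'(u_n)-\theta)^2\Big]+\tilde h^{2s}\|g^{(s)}\|^2.\tag{6}$$

The estimate $\tilde z_N$ is the minimising $g$, with its values clipped to $[-N,N]$. The scalar $\theta$ absorbs the error in $\tilde\sigma$. The only prior knowledge used is $s$.

**Theorem 1.** *Assume (A1), (A2), (A3). Then $r(\tilde z_N,z)\le C\,R_N(z)$.*

### 3.2 Lower bound around every evolution function

The value of $R_N(z)$ is sensitive to small changes of the slope. We therefore use the neighbourhoods
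$$\mathcal U_N(z_0,\rho)=\{z:\ \|z-z_0\|_s\le\rho,\ \|z'-z_0'\|_\infty\le N^{-1/5}\}.$$

**Theorem 2.** *Assume (A2), (A3). Let $z_0$ satisfy (A1) and let $\rho>0$. Then*
$$c\,R_N(z_0)\le\inf_{\bar z}\sup_{z\in\mathcal U_N(z_0,\rho)}r(\bar z,z)\le\sup_{z\in\mathcal U_N(z_0,\rho)}r(\tilde z_N,z)\le C\,R_N(z_0).$$

Nothing is assumed about the critical set of $z_0$, and no logarithmic factor separates the bounds.

### 3.3 Exact constant for non-degenerate critical points

**Theorem 3.** *Assume (A2), (A3), and let $s\ge3$ be an integer. Let $\mathcal B$ be a fixed closed ball of $H^s$ with positive radius. Suppose that every $z\in\mathcal B$ has at least one critical point, and that each of its critical points $\xi$ satisfies $0<\xi<1$ and $z''(\xi)\ne0$. Let $\Lambda$ be given by (4).*

*(i) Uniformly in $z\in\mathcal B$,*
$$r(\tilde z_N,z)\le(1+o(1))\,\Lambda(z)\,\frac{\log N}{2sN}.$$

*(ii) This constant cannot be improved:*
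$$\inf_{\bar z}\sup_{z\in\mathcal B}r(\bar z,z)=(1+o(1))\,\max_{z\in\mathcal B}\Lambda(z)\,\frac{\log N}{2sN}.$$

The proof shows where the error lies. Around a critical point, each dyadic range of distances contributes asymptotically the same amount, down to the distance $h_N$. The term $\sigma^2z''(\xi)^2$ in (4) comes from the constant $1/4$ in Hardy's inequality. Not knowing $\sigma$ costs nothing at first order.

### 3.4 Lower bound for shrinkage

**Theorem 4.** *Assume (A2), (A3). Let $z_0$ satisfy (A1) and let $\rho>0$. For every orthonormal basis as in Section 2, depending neither on $z$ nor on the noise, and every shrinkage (5),*
$$\sup_{z\in\mathcal U_N(z_0,\rho)}\mathbb E\|\bar z-z\|_V^2\ge c\,N^{-2s/(2s+1)}.$$

As $h\to0$, the product $hW_{z_0}(h)$ tends to the Lebesgue measure of $\{z_0'=0\}$. Hence $R_N(z_0)=o(N^{-2s/(2s+1)})$ if and only if this measure is zero. In that case $\tilde z_N$ beats every shrinkage in order of magnitude, oracles included.

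This comparison concerns the worst case near $z_0$. At one function with very few non-zero coefficients, an oracle can do better.

### 3.5 The model before linearisation

**Theorem 5.** *Assume (A3), and assume (A2) with (1) in place of (2). Let $z_0:\mathbb R\to\mathbb R$ be a Borel function whose restriction to $[0,1]$ satisfies (A1), and let $\rho>0$. Then*
$$\inf_{\bar z}\ \sup_{g\in C_c^\infty(0,1),\ \|g\|_s\le\rho}r(\bar z,z_0+g)\ge c\,(\log N)^{-4s}.$$

Model (1) is a Berkson regression, where logarithmic rates are to be expected with Gaussian errors [2]. We do not claim that the exponent is sharp. The theorem marks the scope of the previous ones: however small the fixed $\sigma$ is, the optimal errors in (1) and (2) are not comparable as $N$ grows.

## 4 Example

Suppose that $z'$ has a single zero $\xi$ and that $|z'(x)|\asymp|x-\xi|^m$. Then $W_z(h)\asymp\log(2/h)$ if $m=1$, and $W_z(h)\asymp h^{1/m-1}$ if $m>1$. Theorem 2 gives the orders in Table 1.

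| Evolution function | Optimal local error in (2) |
|---|---|
| no critical point | $1/N$ |
| $4x(1-x)$ | $(\log N)/N$ |
| $1-(2x-1)^{m+1}$, with $m\ge3$ odd | $N^{-2s/(2s+1-1/m)}$ |
| constant on some interval | $N^{-2s/(2s+1)}$ |

Table 1: Order of $R_N(z)$. In every row, the local worst-case error of shrinkage is at least $cN^{-2s/(2s+1)}$.

The logistic map $z_0(x)=4x(1-x)$ is the example of [6]. Theorem 3 applies to every small enough ball around it. As the radius tends to zero, the coefficient of $(\log N)/N$ in the minimax error tends to
$$\frac{\sigma}{16\,s\,\mu(1/2)\sqrt{2+64\sigma^2}}.$$
For $\sigma=5\%$, $s=3$ and a regular grid, this is about $7.1\times10^{-4}$. These results are asymptotic and say nothing about the sample size $N=130$ used in [6].

## 5 Conclusion

Under (A1)–(A3), the room for improving the filters of [6] can be summarised as follows.

▷ In the linearised model, the optimal local error has the order of $R_N(z)$. Shrinkage misses this order whenever the critical set has measure zero.

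▷ When there are critical points, all interior and non-degenerate, the exact constant depends only on $s$, on $\sigma$, and on the curvature and grid density at those points.

▷ In the model before linearisation, no polynomial rate is possible on a Sobolev ball.

We have not treated unknown smoothness, smoothness below three, or a noise level which decreases with $N$.

## A Lemmas

We first collect three tools. Throughout, we use $h_N\ge N^{-1/6}$.

*Sobolev inequalities* [1]. The space $H^s$ embeds compactly in $C^2[0,1]$, and
$$\|g^{(j)}\|\le Ch^{-j}\big(\|g\|+h^s\|g^{(s)}\|\big)\qquad(0\le j\le s,\ 0<h\le1).\tag{7}$$
Under (A1), the functions $z,z',z''$ and the norm $\|z'''\|$ are thus bounded by $C$.

*Quadrature.* For each of $S_0,S_1,S$, the number of its indices not exceeding $k$ differs by $O(1)$ from $k/N$ times its size. So each of these sets satisfies the bound of (A3) with a larger $D$. Koksma's inequality then gives, for any of them and for the whole grid,
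$$\Big|\text{average of }F(u_n)-\int_0^1F\mu\Big|\le CN^{-2/5}\,\mathrm{TV}(F),\tag{8}$$
where TV is the total variation. In particular, an interval of length $\ell\ge N^{-2/5}$ holds a proportion at most $C\ell$ of the points, and $\max_nV_n\le CN^{-2/5}$. For $x$ in the cell of $u_n$, we have $|g(x)-g(u_n)|^2\le V_n\int_{\text{cell}}g'^2$. Hence
$$|g(x)-g(u_n)|\le CN^{-1/5}\|g'\|,\qquad\big|\|g\|_V-\|g\|\big|\le CN^{-2/5}\|g'\|.\tag{9}$$

*Local scale.* Fix $\eta>0$ such that $\eta\|z''\|_\infty\le1/2$ and $\eta(\|z'\|_\infty+1)\le1$ under (A1). For $0<h\le1$, put $\ell(x)=\eta(|z'(x)|+h)\le1$. Then
$$\tfrac12\ell(x)\le\ell(y)\le\tfrac32\ell(x)\quad\text{whenever }|y-x|\le\ell(x).\tag{10}$$

**Lemma 1.** *Assume (A1)–(A3) and put $\Delta=|p-z|+|p'-z'|$. There is an event $\Omega$, determined by the data of $S_0\cup S_1$ and of probability at least $1-N^{-4}$, on which*
$$\sup\Delta\le N^{-1/5},\qquad\frac1M\sum_{n\in S}\Delta(u_n)^4\le\frac1N,\qquad|\tilde\sigma^2-\sigma^2|\le N^{-1/4}.$$

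*Proof.* Let $I$ be one of the $J$ intervals, with left end $x_I$. Put $t=J(x-x_I)$ and $\tau_I^2=\int_Iz'''^2$. The quadratic Taylor polynomial $P$ of $z$ at $x_I$ satisfies $|z-P|\le J^{-5/2}\tau_I$ and $|z'-P'|\le J^{-3/2}\tau_I$ on $I$.

By (8), the Gram matrix of $1,t,t^2$ on the points of $S_0$ in $I$, multiplied by $J/|S_0|$, has entries
$$\int_0^1t^{i+j}\mu(x_I+t/J)\,dt+O(JN^{-2/5}).$$
Its eigenvalues therefore lie in $[c,C]$. So the coefficients of $p-P$ in the variable $t$ are Gaussian, with means $O(J^{-5/2}\tau_I)$ and variances $O(J\log N/N)$. By a union bound, with probability at least $1-N^{-5}$ we have on every $I$
$$\Delta\le C\big(J^{-3/2}\tau_I+J^{3/2}N^{-1/2}\log N\big)\le C\big(N^{-3/13}\tau_I+N^{-7/26}\log N\big).$$
Since $\sum_I\tau_I^2\le C$, the first claim follows. Each $I$ holds a proportion at most $C/J$ of $S$ and of $S_1$. The average of $\Delta^4$ over either set is thus at most $CN^{-14/13}\log^4N=o(1/N)$.

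Now fix such data on $S_0$. The terms averaged in $\tilde\sigma^2$ have means $\sigma^2+O(\Delta(u_n))$. By Hölder's inequality, $\tilde\sigma^2$ has mean $\sigma^2+o(N^{-1/4})$. The terms are independent squares of Gaussian variables with bounded means and variances. By Bernstein's inequality, $\tilde\sigma^2$ is within $N^{-1/3}$ of its mean with probability at least $1-N^{-5}$. □

For the next lemma, put $a=1/(\sigma\sqrt{1+z'^2})$ and $b=\sqrt2z'/(1+z'^2)$, and define
$$\mathcal E_h(g,\theta)=\int_0^1\big[a^2g^2+(bg'+\theta)^2\big]\mu+h^{2s}\|g^{(s)}\|^2,$$
$$K_h(x)=\sup\{g(x)^2:\ g\in H^s,\ \mathcal E_h(g,0)\le1\}.$$

**Lemma 2.** *Assume (A1)–(A3). On $\Omega$, the error of $\tilde z_N$ conditional on the data of $S_0\cup S_1$ is at most*
$$\frac{1+o(1)}N\int_0^1K_{\tilde h}+C\tilde h^{2s},$$
*where $o(1)$ is uniform in $z$ and in those data. The complement of $\Omega$ contributes at most $4N^{-2}$ to $r(\tilde z_N,z)$.*

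*Proof.* Clipping bounds the loss by $4N^2$, which proves the last claim. It also reduces the error at every point, so we may ignore it on $\Omega$. Fix data in $\Omega$ and write $h=\tilde h$ and $\mathcal E=\mathcal E_h$.

*Step 1: coercivity.* Take $\chi\in C_c^\infty(0,1)$ with integral one. Integration by parts gives
$$\theta=\int(bg'+\theta)\chi+\int g\,(b\chi)'.$$
Together with (7), this yields
$$\theta^2\le C\mathcal E(g,\theta),\qquad\|g^{(j)}\|^2\le Ch^{-2j}\mathcal E(g,\theta)\quad(0\le j\le s).\tag{11}$$
Thus $\sqrt{\mathcal E}$ is an equivalent Hilbert norm on $H^s\times\mathbb R$.

*Step 2: discretisation.* Let $\mathcal D$ be the quadratic part of (6):
$$\mathcal D(g,\theta)=\frac1M\sum_S\big[a_n^2g(u_n)^2+(b_ng'(u_n)+\theta)^2\big]+h^{2s}\|g^{(s)}\|^2.$$
For $F=(ag)^2+(bg'+\theta)^2$, the Cauchy-Schwarz inequality and (11) give
$$\mathrm{TV}(F)\le C\sqrt{\mathcal E}\,(\|g\|+\|g'\|+\|g''\|)\le Ch^{-2}\mathcal E.$$
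By (8), replacing the integral in $\mathcal E$ by the average over $S$ changes $\mathcal E$ by at most $CN^{-2/5+1/3}\mathcal E$.

Next, $a_n$ and $b_n$ are within $CN^{-1/5}$ of $a(u_n)$ and $b(u_n)$. By (8) and (11), the average of $g^2+g'^2$ over $S$ is at most $C(h^{-2}+N^{-2/5}h^{-3})\mathcal E\le Ch^{-2}\mathcal E$. Changing the weights therefore changes the square root of the form by at most $CN^{-1/5+1/6}\sqrt{\mathcal E}$. Hence, uniformly in $(g,\theta)$,
$$\mathcal D=(1+o(1))\,\mathcal E.\tag{12}$$

*Step 3: the responses.* Write $a_n(Y_n-z(u_n))=\kappa_nX_n$, where the $X_n$ are independent standard Gaussian variables. Put $d_n=a_n(z-p)(u_n)$, and define $\theta_0$ by $\sigma^2/\tilde\sigma^2=1+\sqrt2\theta_0$. Then
$$\kappa_n^2=\frac{\sigma^2}{\tilde\sigma^2}\,\frac{1+z'(u_n)^2}{1+p'(u_n)^2}=1+\sqrt2\theta_0+\sqrt2b_n(z'-p')(u_n)+O\big(\Delta(u_n)^2+\theta_0^2\big).$$
It follows that
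$$A_n=a_nz(u_n)+\kappa_nX_n,\qquad B_n=b_nz'(u_n)+\theta_0+\delta_n+\zeta_n,$$
where
$$\zeta_n=\kappa_n^2\frac{X_n^2-1}{\sqrt2}+\sqrt2d_n\kappa_nX_n$$
and $\delta_n=O(\Delta(u_n)^2+\theta_0^2)$ is deterministic. Lemma 1 gives $M^{-1}\sum_S\delta_n^2\le C/N$.

The variables $X_n$ and $(X_n^2-1)/\sqrt2$ are orthonormal, while $\kappa_n\to1$ and $d_n\to0$ uniformly. So the independent centred pairs $(\kappa_nX_n,\zeta_n)$ have covariance matrices at most $1+o(1)$ times the identity.

*Step 4: bias and variance.* Let $(e,\vartheta)$ be the minimiser of (6) minus $(z,\theta_0)$. The normal equations say that, for all $(g,\theta)$,
$$\big\langle(e,\vartheta),(g,\theta)\big\rangle_{\mathcal D}=\frac1M\sum_S\big[\kappa_nX_na_ng(u_n)+(\zeta_n+\delta_n)(b_ng'(u_n)+\theta)\big]-h^{2s}\int z^{(s)}g^{(s)}.\tag{13}$$
Taking expectations and using Cauchy-Schwarz, we get $\mathcal D(\mathbb Ee,\mathbb E\vartheta)\le C/N+L^2h^{2s}\le Ch^{2s}$. By (12), (11) and (9), both $\|\mathbb Ee\|^2$ and $\|\mathbb Ee\|_V^2$ are at most $Ch^{2s}$.

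Put $\bar K(x)=\sup\{g(x)^2:\mathcal E(g,\theta)\le1\}$. In (13), take for $(g,\theta)$ the $\mathcal D$-representer of evaluation at $x$. The left side becomes $e(x)$, so Step 3 and (12) give
$$\operatorname{Var}e(x)\le(1+o(1))\frac{\mathcal D(g,\theta)}M\le(1+o(1))\frac{\bar K(x)}N.$$

*Step 5: integration.* Let $(k,\theta_1)$ be a unit normal, for $\mathcal E$, to the hyperplane $\theta=0$. Pythagoras' theorem gives $\bar K=K_h+k^2$, and $\|k\|\le C$ by (11). So $\int\bar K\le\int K_h+C$.

By (9) and (11), $\sqrt{\bar K}$ varies by $o(1)$ on each Voronoi cell. Hence $\sum_nV_n\bar K(u_n)\le(1+o(1))\int\bar K+o(1)$. Since $1/N\le h^{2s}$, the lemma follows for both losses. □

The third lemma is a pointwise form of Hardy's inequality. We prove it by the classical Riccati substitution.

**Lemma 3.** *Let $\alpha,\beta>0$ and $\nu=\sqrt{1/4+\alpha/\beta}$. For $g\in C^1[0,d]$ and $0<y\le d$,*
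$$g(y)^2\le\frac1{2\beta\nu y}\Big(1+\frac{2\nu+1}{2\nu-1}\Big(\frac yd\Big)^{2\nu}\Big)\int_0^d(\alpha g^2+\beta t^2g'^2)\,dt.$$

*Proof.* By scaling, take $d=1$. Let $w>0$ solve $(t^2w')'=(\alpha/\beta)w$, and put $\omega=tw'/w$. Then $(t\omega)'=\alpha/\beta-\omega^2$, so
$$(t\omega g^2)'=(\alpha/\beta-\omega^2)g^2+2t\omega gg'\le(\alpha/\beta)g^2+t^2g'^2.$$
Integrate over $(0,y)$ with $w=t^{\nu-1/2}$, for which $\omega=\nu-1/2$. Integrate over $(y,1)$ with
$$w=(\nu+\tfrac12)t^{\nu-1/2}+(\nu-\tfrac12)t^{-\nu-1/2},$$
for which $\omega(1)=0$. Adding the two bounds, and writing $\omega$ for the second choice, we obtain
$$\int_0^1(\alpha g^2+\beta t^2g'^2)\ge\beta yg(y)^2\big(\nu-\tfrac12-\omega(y)\big)=\frac{2\beta\nu y\,g(y)^2}{1+\frac{2\nu+1}{2\nu-1}y^{2\nu}}.\qquad\square$$

**Lemma 4.** *Assume (A2), (A3). Let $e_1,\dots,e_m\in H^s$ be orthonormal in $L^2$, with $\|g'\|\le N^{1/5}\|g\|$ on their span. For $v\in[-\gamma,\gamma]^m$, put $z_v=z_0+\sum_jv_je_j$, where $z_0\in H^s$. Let*
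$$\mathcal I_j=\sup_v\sum_{n=1}^N\big[\sigma^{-2}e_j^2+2z_v'^2e_j'^2\big](u_n).$$
*Then every estimate satisfies*
$$\sup_vr(\bar z,z_v)\ge(1-o(1))\sum_{j=1}^m\frac1{\mathcal I_j+\pi^2/\gamma^2}.$$

*Proof.* Project $\bar z-z_0$ on the span, orthogonally for the loss, and call the coefficients $\bar v_j$. By (9), the loss is at least $(1-o(1))\sum_j(\bar v_j-v_j)^2$.

Since $Y_n$ has law $\mathcal N\big(z_v(u_n),\sigma^2(1+z_v'(u_n)^2)\big)$, the Fisher information for $v_j$ is
$$\sum_n\Big[\frac{e_j^2}{\sigma^2(1+z_v'^2)}+\frac{2z_v'^2e_j'^2}{(1+z_v'^2)^2}\Big](u_n)\le\mathcal I_j.$$
Give the $v_j$ independent priors with density $\gamma^{-1}\cos^2(\pi v_j/(2\gamma))$, whose Fisher information is $\pi^2/\gamma^2$.

We use the van Trees inequality [7]: for a regular one-parameter family and a $C^1$ prior density vanishing at the ends of its interval, the Bayes quadratic risk is at least the inverse of the sum of the mean Fisher information and the information of the prior. Apply it to each $v_j$ with the other coordinates fixed, then average and sum. □

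Below, $\varphi\in C_c^\infty(0,1)$ is a fixed function with $\|\varphi\|=1$. The *bump* on $[x,x+\ell]$ is $\ell^{-1/2}\varphi((\cdot-x)/\ell)$.

## B Proof of Theorem 1

*Proof.* Let $I\subset[0,1]$ be an interval of length $\ell=\ell(x)$ which contains $x$. Comparing $g(x)$ with the mean of $g$ on $I$ gives
$$\ell\,g(x)^2\le2\int_Ig^2+2\ell^2\int_Ig'^2.$$
By (10), $\ell\le C(|b|+h)$ on $I$. By (7), the right side is thus at most $C\mathcal E_h(g,0)$. Therefore
$$K_h(x)\le\frac C{|z'(x)|+h}.\tag{14}$$

If $\sup|p'-z'|\le N^{-1/5}$, then, uniformly in $x$ and in $h\ge h_N$,
$$|p'(x)|+h=(1+o(1))(|z'(x)|+h).\tag{15}$$
By Lemma 2, (14) and (15), the conditional error on $\Omega$ is at most
$$C\Big(\tilde h^{2s}+\frac{W_p(\tilde h)}N\Big)\le C\inf_{h_N\le h\le1}\Big\{h^{2s}+\frac{W_z(h)}N\Big\}.$$
Since $W_z$ decreases and $h_N^{2s}=1/N$, this last infimum lies between $R_N(z)$ and $R_N(z)+1/N$. Finally $W_z\ge c$, so $R_N(z)\ge c/N$. This absorbs the terms $1/N$ and $4N^{-2}$. □

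## C Proof of Theorem 2

*Proof.* Relation (15) also holds for the pair $z,z_0$ when $z\in\mathcal U_N(z_0,\rho)$. The end of the previous proof then gives $R_N(z)\le CR_N(z_0)$. The upper bound follows from Theorem 1, with $L+\rho$ in place of $L$.

For the lower bound, let $h\in(0,1]$ solve $Nh^{2s}=W_{z_0}(h)$, and call this common value $W$. Then $R_N(z_0)\le2W/N$ and $h\ge ch_N$.

Use the local scale of $z_0$. Put $x_1=0$, $\ell_j=\ell(x_j)$ and $x_{j+1}=x_j+\ell_j$. Let $m\ge1$ be the number of intervals $I_j=[x_j,x_{j+1}]$ contained in $[0,1]$. By (10), each contributes between $2\eta/3$ and $2\eta$ to the integral $W$, and the leftover piece contributes at most $2\eta$. Hence $cW\le m\le CW$.

Let $e_j$ be the bump on $I_j$, and let $\gamma^2=\kappa/N$ for a small constant $\kappa$. For $v\in[-\gamma,\gamma]^m$,
$$\|z_v-z_0\|_s^2\le C\gamma^2mh^{-2s}\le C\kappa,\qquad\|z_v'-z_0'\|_\infty\le C\gamma h^{-3/2}\le CN^{-1/4}.$$
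So $z_v\in\mathcal U_N(z_0,\rho)$. Moreover $|z_v'|\le|z_0'|+h\le C\ell_j$ on $I_j$. This interval contains at most $CN\ell_j$ grid points, whence
$$\mathcal I_j\le CN\ell_j\big(\ell_j^{-1}+\ell_j^2\ell_j^{-3}\big)\le CN.$$
On the span of the bumps, $\|g'\|\le Ch^{-1}\|g\|\le N^{1/5}\|g\|$. Lemma 4 gives an error of at least $cm/N\ge cR_N(z_0)$. □

## D Proof of Theorem 3

*Proof.* Constants may now depend on $\mathcal B$. This ball is compact in $C^2[0,1]$. Hence, uniformly on $\mathcal B$, we have $|z'|+|z''|\ge c$ everywhere and $|z'|\ge c$ at $0$ and $1$, and the functions $z''$ are equicontinuous. The critical points are therefore at distance at least $c$ from each other and from the ends, and
$$|z'(x)|\ge c\,\operatorname{dist}(x,\{z'=0\}).\tag{16}$$
They depend continuously on $z$, and so does $\Lambda$.

For a critical point $\xi$, put
$$\alpha=\frac{\mu(\xi)}{\sigma^2},\qquad\beta=2\mu(\xi)z''(\xi)^2,\qquad\nu=\sqrt{\frac14+\frac\alpha\beta},\qquad\lambda_\xi=\frac1{\beta\nu}.$$
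Then $\nu\ge1/2+c$ and $\Lambda(z)=\sum_\xi\lambda_\xi$. Fix $\epsilon\in(0,1)$.

*(i)* We work on $\Omega$. If $\tilde h>h_N$, the derivative of the bandwidth criterion at $\tilde h$ is at most zero. With (15) and (16), this gives
$$2sN\tilde h^{2s}\le\tilde h\int_0^1\frac{dx}{(|p'|+\tilde h)^2}\le C.$$
So $\tilde h^{2s}\le C/N$ in all cases. Also $K_{\tilde h}\le K_{h_N}$.

Choose $d>0$, independent of $z\in\mathcal B$, such that each $[\xi-d,\xi+d]$ lies in $[0,1]$ and, on this interval,
$$a^2\mu\ge(1-\epsilon)\alpha,\qquad b^2\mu\ge(1-\epsilon)\beta(x-\xi)^2.$$
Apply Lemma 3 on each side of $\xi$. There is $d'\in(0,d)$, also independent of $z$, such that
$$K_{h_N}(x)\le\frac{1+\epsilon}{1-\epsilon}\,\frac{\lambda_\xi}{2|x-\xi|}\qquad\text{for }0<|x-\xi|\le d'.$$
Use this bound where $h_N\le|x-\xi|\le d'$, and use (14) and (16) elsewhere. We obtain
$$\int_0^1K_{h_N}\le\frac{1+\epsilon}{1-\epsilon}\,\Lambda(z)\log\frac1{h_N}+C_\epsilon.$$
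Since $\log(1/h_N)=(\log N)/(2s)$ and $\epsilon$ is arbitrary, Lemma 2 proves (i).

*(ii)* By (i) and the continuity of $\Lambda$, it suffices to prove the lower bound with the constant $\Lambda(z_0)$, for each $z_0$ in the interior of $\mathcal B$. As for analytic classes [8], the bound comes from a submodel with order $\log N$ parameters. Here they are placed at geometric distances from the critical points.

For each critical point $\xi$ of $z_0$, Riemann sums give
$$\frac1T\sum_{k\ge1}\frac1{\beta(\nu^2+\pi^2k^2/T^2)}\longrightarrow\frac1{2\beta\nu}\qquad(T\to\infty).$$
Take $T$ large, and then $k_0$ large. Approximate the first $k_0$ functions $\sqrt{2/T}\sin(\pi k\,\cdot/T)$ in $H^1$ by elements of $C_c^\infty(0,T)$, and orthonormalise them in $L^2$. This gives $G_1,\dots,G_{k_0}$ such that, for every $\xi$,
$$\sum_{k\le k_0}\frac1{Q_{\xi,k}}\ge(1-\epsilon)\frac{T\lambda_\xi}2,\qquad Q_{\xi,k}=\beta\Big(\nu^2+\int G_k'^2\Big).\tag{17}$$
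The functions $\varphi_k(t)=t^{-1/2}G_k(\log t)$, extended by zero outside $(1,e^T)$, are orthonormal. They satisfy
$$\int t^2\varphi_k'^2=\int\big(G_k'-\tfrac12G_k\big)^2=\int G_k'^2+\tfrac14.$$
Hence $\int(\alpha\varphi_k^2+\beta t^2\varphi_k'^2)=Q_{\xi,k}$.

Take as the family $(e_j)$ all the functions
$$\ell^{-1/2}\varphi_k\big(\pm(x-\xi)/\ell\big),$$
for every $\xi$, both signs, every $k\le k_0$, and every integer power $\ell$ of $e^{-T}$ in $[h_N\log N,\,1/\log N]$. There are $(1+o(1))(\log N)/(2sT)$ such values of $\ell$. For large $N$, different triples $(\xi,\pm,\ell)$ give disjoint supports inside $(0,1)$. The family is thus orthonormal, and $\|g'\|\le N^{1/5}\|g\|$ on its span.

Take $\gamma^2=(\log N)/N$. Summing a geometric series in $\ell$ gives
$$\|z_v-z_0\|_s^2\le C_\epsilon\gamma^2(h_N\log N)^{-2s}=C_\epsilon(\log N)^{1-2s}\longrightarrow0.$$
So $z_v\in\mathcal B$, and $z_v''\to z_0''$ uniformly. Since $z_v'(\xi)=0$, we have $z_v'(x)^2\le(1+o(1))z_0''(\xi)^2(x-\xi)^2$ on the supports attached to $\xi$.

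Apply (8) to $F=\sigma^{-2}e_j^2+2z_0''(\xi)^2(x-\xi)^2e_j'^2$, whose variation is at most $C_\epsilon/\ell=o(N^{2/5})$. As $\mu$ is continuous, we get $\mathcal I_j\le(1+o(1))NQ_{\xi,k}$, uniformly in $j$. Also $\pi^2/\gamma^2=o(N)$. Lemma 4 and (17) now give
$$\sup_{z\in\mathcal B}r(\bar z,z)\ge(1-o(1))\,\frac{\log N}{2sT}\cdot\frac2N\sum_\xi(1-\epsilon)\frac{T\lambda_\xi}2=(1-\epsilon-o(1))\,\Lambda(z_0)\frac{\log N}{2sN}.$$
Letting $\epsilon\to0$ ends the proof. □

## E Proof of Theorem 4

Averaging over a hypercube to handle an arbitrary basis is a device used by Donoho [3]. We adapt it to the Voronoi weights.

*Proof.* Suppose that $\hat z_l\ge0$, the other case being symmetric. With probability at least $\mathbb P(\mathcal N(0,1)\le-1)$, the noisy coefficient is at most $\hat z_l-\sigma\sqrt{\mathcal V_l}$. Its product with any $f_l\in[0,1]$ is then at most $\max(0,\hat z_l-\sigma\sqrt{\mathcal V_l})$. Therefore
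$$\mathbb E\|\bar z-z\|_V^2\ge c\sum_l\min(\hat z_l^2,\sigma^2\mathcal V_l).\tag{18}$$

Cut $[0,1]$ into $m=\lceil N^{1/(2s+1)}\rceil$ equal intervals, with bumps $e_j$. Let $z=z_0+\gamma\sum_j\omega_je_j$, where the $\omega_j$ are independent uniform signs and $\gamma^2=\kappa/N$. Then
$$\|z-z_0\|_s^2\le C\gamma^2m^{2s+1}\le C\kappa,\qquad\|z'-z_0'\|_\infty\le C\gamma m^{3/2}\le CN^{-2/7}.$$
So $z\in\mathcal U_N(z_0,\rho)$ for a small constant $\kappa$.

Put $w_l=\sum_j\langle e_j,\psi_l\rangle_V^2$. Parseval's identity and (9) give $\sum_lw_l=\sum_j\|e_j\|_V^2\ge m/2$. Since $\sum_ne_j(u_n)^2\le CN$, the Cauchy-Schwarz inequality on each of the disjoint supports gives $w_l\le CN\mathcal V_l$.

The variable $Z_l=\langle z-z_0,\psi_l\rangle_V$ is symmetric, with $\mathbb EZ_l^2=\gamma^2w_l$ and $\mathbb EZ_l^4\le3(\gamma^2w_l)^2$. By the Paley-Zygmund inequality, $Z_l^2\ge\gamma^2w_l/2$ with probability at least $1/12$. By symmetry, $\hat z_l^2\ge\gamma^2w_l/2$ with probability at least $1/24$.

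The average of the right side of (18) over the signs is thus at least $c\sum_lw_l/N\ge cm/N$. This is the stated bound. □

## F Proof of Theorem 5

We use the standard method of matching moments (see, for example, [11]), applied to the graph of $z$.

*Proof.* Let $k=\lceil\log N\rceil$. Cut $[0,1]$ into $m=k^2+1$ equal intervals, with bumps $e_j$. For $v$ in the unit sphere of $\mathbb R^m$, put $g_v=\kappa m^{-s}\sum_jv_je_j$. For a small constant $\kappa$, we have $\|g_v\|_s\le\rho$.

The map
$$v\mapsto\Big(\int_0^1x^i\,(z_0+g_v)(x)^j\,dx\Big)_{0\le i,j<k}$$
is continuous from that sphere to $\mathbb R^{m-1}$. By the Borsuk-Ulam theorem, it takes the same value at some pair $\pm v$. Put $z_\pm=z_0\pm g_v$.

Let $\phi$ be the $\mathcal N(0,\sigma^2)$ density. In model (1), $Y_n$ has density
$$y\mapsto\int_{\mathbb R}\phi(u_n-x)\,\phi(y-z(x))\,dx.$$
The parts of this integral outside $[0,1]$ are equal for $z_+$ and $z_-$. On $[0,1]$, expand the integrand as
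$$\sum_{i,j\ge0}\phi^{(i)}(u_n)\,\phi^{(j)}(y)\,\frac{(-x)^i(-z(x))^j}{i!\,j!}.$$
The terms with $i,j<k$ have equal integrals for $z_+$ and $z_-$.

The norms of the Hermite polynomials give $\int|\phi^{(j)}|\le\sigma^{-j}\sqrt{j!}$, and $\sup|\phi^{(i)}|\le\int|\phi^{(i+1)}|$. As $z_\pm$ are bounded on $[0,1]$, the $L^1$ distance between the two densities of $Y_n$ is at most
$$\sum_{\max(i,j)\ge k}\frac{C^{i+j+1}}{\sqrt{i!\,j!}}\le N^{-2}$$
for large $N$. The two laws of the sample are therefore within $1/N$ in total variation.

For either norm, the two squared distances from $\bar z$ to $z_+$ and $z_-$ sum to at least twice the squared norm of $g_v$. By (9), that norm is $(1+o(1))\kappa m^{-s}$. Integrating against the minimum of the two sample densities gives
$$\max_\pm r(\bar z,z_\pm)\ge(1-o(1))\,\kappa^2m^{-2s}\ge c\,(\log N)^{-4s}.\qquad\square$$
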